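# THE LIMITS OF VALUE-GRADIENT LEARNING IN LINEAR-QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

VGLΩ(1) is the value-gradient learning algorithm whose weight update equals backpropagation through time (BPTT) on a greedy policy. We determine the noise-free linear systems $x\mapsto Ax+Ba$ on which its monotone runs can always reach optimal control. We assume that $(A,B)$ is stabilisable, $B$ has independent columns, the costs are positive definite quadratics, the start distribution has full rank, and the critic is a general quadratic form.

If there is one input, or if the range of $A$ contains that of $B$, a small constant learning rate reaches the optimum from every critic with a stabilising greedy policy. The error after $j$ updates is $O(1/j)$. On every other system with $A\ne0$, and for generic costs, there is an open set of critics from which no learning rates obeying a given Armijo condition approach the optimum.

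We also give an episodic linear-quadratic problem with an exact three-weight critic on which additive Gaussian noise, of any positive variance, makes VGLΩ(1) diverge from an open set of weights. The BPTT gradient flow converges on the same problem.

## 1 INTRODUCTION

In Adaptive Dynamic Programming, a controller can be obtained by learning a *critic*, which approximates the value function, and acting greedily on it. It can also be obtained by gradient ascent on the total reward, using BPTT. Fairbank, Prokhorov and Alonso [7] joined these two approaches. They showed that their critic-learning algorithm VGL($\lambda$), with $\lambda=1$ and a particular weighting matrix $\Omega_t$, is BPTT applied to the greedy policy. This algorithm is called VGLΩ(1).

Their convergence argument is conditional. It assumes that the weights stay where the greedy policy is smooth, and it does not say how good the final policy is. We ask how far it can be strengthened in the most favourable case, where the dynamics are linear, the costs are quadratic, and the critic has no approximation error.

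Related results do not answer this question. Gradient descent on a *feedback gain* is globally convergent for the linear-quadratic regulator [8, 5, 4]. Those proofs do not transfer to a critic, because the map from critic to gain has singularities, and the sets of critics with bounded cost are not compact. Agrawal et al. [2] tuned a factorised quadratic critic by BPTT and observed near-optimal performance, without a guarantee. Zuliani et al. [12] proved convergence to a critical point when tuning a predictive controller, assuming bounded iterates and a strongly convex action problem.

On the negative side, Fairbank and Alonso [6] made several greedy critic-learning algorithms diverge, using a critic of fixed curvature. They reported that their method did not work against VGLΩ(1). Liu [10] studied gradient flows in the gain that reach the stability boundary when the start distribution is rank deficient. In our noise-free failures the start distribution has full rank and the closed loop remains uniformly stable. It is the greedy maximisation that degenerates.

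Section 2 defines the problem and the algorithm. Section 3 proves global convergence under a condition on $(A,B)$. Section 4 shows that, for monotone runs and $A\neq0$, this condition cannot be weakened. Section 5 treats additive noise, which the problem statement of [7] permits. Section 6 gives conclusions.

## 2 VALUE-GRADIENT LEARNING ON A LINEAR SYSTEM

### 2.1 Preliminary Definitions

**Control problem:** The state is $x\in\mathbb R^n$, the action is $a\in\mathbb R^m$, and there is no discounting. The model and reward are
$$f(x,a)=Ax+Ba,\qquad r(x,a)=-\tfrac12\,(x^TCx+a^TDa).$$
Throughout sections 2–4, $(A,B)$ is stabilisable, $B$ has rank $m$, and $C$, $D$ and $\Sigma_0=\mathbb E[x_0x_0^T]$ are positive definite. The cost $J$ is minus the expected total reward.

**Matrix notation:** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|$ for the operator norm. Orthogonal projection onto a subspace $U$ is $\Pi_U$, and $\operatorname{sym}Y=(Y+Y^T)/2$.

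**Critic function:** The critic is $\widetilde V(x,w)=-\frac12x^TPx$, where the symmetric matrix $P=P(w)$ is an injective affine function of the weights. Its gradient is $\widetilde G=-Px$.

**Greedy policy:** Put $H=H(P)=D+B^TPB$. When $H\succ0$, the action maximising $r(x,a)+\widetilde V(f(x,a),w)$ is $a=-Kx$, where
$$K=H^{-1}B^TPA,\qquad A_K=A-BK .$$
The critic is *admissible* if $H\succ0$ and $A_K$ has spectral radius below one.

**Value of a policy:** For a stabilising gain $K$, define $P_K$, $\Sigma_K$ and $M_K$ by
$$P_K=C+K^TDK+A_K^TP_KA_K,\qquad \Sigma_K=\Sigma_0+A_K\Sigma_KA_K^T,\qquad M_K=DK-B^TP_KA_K .$$
Let $P_*$ be the positive definite solution of the Riccati equation. Its greedy gain $K_*$ is optimal, and $H_*,A_*,\Sigma_*,J_*$ denote the associated quantities. We write $\delta=K-K_*$ and $e=J-J_*$. Then $P_K\succeq P_*$ and $e=\frac12\operatorname{tr}((P_K-P_*)\Sigma_0)$.

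**Exact and full critics:** A critic is *exact* if it can represent $P_*$, and can represent $P_K$ for the greedy gain of each admissible $w$. We denote the corresponding weights by $w_*$ and $w'$. The *full* critic takes $w$ to be the matrix $P$ itself, with the Frobenius inner product. It is exact.

We use the cost-difference formula of Fazel et al. [8]. For stabilising $K$ and $K'$,
$$J(K')-J(K)=\operatorname{tr}\Big(\Sigma_{K'}(K'-K)^T\big[M_K+\tfrac12(D+B^TP_KB)(K'-K)\big]\Big).$$
In particular $\partial J/\partial K=M_K\Sigma_K$. Taking each gain in turn to be $K_*$, and completing the square in the second case, gives
$$e=\tfrac12\operatorname{tr}(\Sigma_K\delta^TH_*\delta),\qquad e\le\frac{\|\Sigma_*\|}{2\lambda_{\min}(D)}\,|M_K|^2. \tag{1}$$

### 2.2 VGLΩ(1) Algorithm

The weight update of [7] is
$$\Delta w=\alpha\sum_{t\ge1}\Big(\frac{\partial\widetilde G}{\partial w}\Big)_t\,\Omega_t\,(G'_t-\widetilde G_t). \tag{2}$$
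The target $G'_t$ is the derivative of the remaining reward with respect to $x_t$. For our problem $G'_t=-P_Kx_t$ and $\Omega_t=BH^{-1}B^T$. In sections 2–4 the update is averaged over the start state.

**Lemma 1** *An admissible critic satisfies*
$$M_K=B^T(P-P_K)A_K,\qquad H\delta=B^T(P-P_*)A_*,\qquad \ker A_K=\ker A\subseteq\ker\delta .$$

**Proof:** The equation $HK=B^TPA$ rearranges to $DK=B^TPA_K$, which gives the first identity. For the second, subtract $HK_*=B^TP_*A_*+B^TPBK_*$ from $HK=B^TPA_*+B^TPBK_*$. Finally, $K$ and $K_*$ vanish on $\ker A$, and $A=(I+BD^{-1}B^TP)A_K$. ■

**Lemma 2** *The derivative of $J$ with respect to $P$, in a symmetric direction $Y$, is*
$$dJ[Y]=\langle B^TYA_K,\;H^{-1}M_K\Sigma_K\rangle .$$
*The update (2) is $\Delta w=-\alpha\nabla J(w)$.*

**Proof:** Differentiating $HK=B^TPA$ gives $dK=H^{-1}B^TYA_K$, which proves the formula. For a weight with $\partial P/\partial w_i=Y$, the averaged update is
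$$-\alpha\sum_{t\ge1}\mathbb E\big[x_t^TYBH^{-1}B^T(P-P_K)x_t\big].$$
Since $\sum_{t\ge1}\mathbb E[x_tx_t^T]=A_K\Sigma_KA_K^T$, Lemma 1 shows that this is $-\alpha\,dJ[Y]$. ■

The second statement of Lemma 2 is the equivalence of [7], specialised to our problem.

**Monotone runs:** Fix $\beta\in(0,\frac12]$. A finite or infinite sequence $w_{j+1}=w_j-\alpha_j\nabla J(w_j)$, with $\alpha_j>0$, is a *monotone run* if every iterate is admissible and
$$e_{j+1}\le e_j-\beta\alpha_j|\nabla J(w_j)|^2 . \tag{3}$$
This is the Armijo condition, which is what a sufficiently small step on a smooth surface provides. The learning rates may otherwise be chosen in any way.

## 3 A GLOBAL CONVERGENCE PROOF

The proof must stop the weights from escaping to infinity, and must stop $H$ from becoming singular. We prepare one lemma for each task.

### 3.1 The Role of the Critic Error

The conclusions of [7] contrast ascent on the reward with descent on the error
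$$E=\mathbb E\sum_{t\ge1}(G'_t-\widetilde G_t)^T\Omega_t(G'_t-\widetilde G_t).$$
For an exact critic, $E$ is the rate at which the reward rises as the critic moves straight towards its own target. Testing a gradient against a policy-improvement direction in this way follows an idea of Bhandari and Russo [4]. Put $N(w)=\sqrt{1+|w-w_*|^2}$.

**Lemma 3** *For an exact critic there are constants $c_1,c_2,c_3>0$ such that, at every admissible $w$, with $g=\nabla J(w)$,*
$$\langle g,w-w'\rangle=E\ge c_1e/N,\qquad |w'-w_*|\le c_2e,\qquad \langle g,w-w_*\rangle\ge-c_3\,eN|g|^2 .$$

**Proof:** Take $Y=P-P_K$ in the calculation of Lemma 2. This gives
$$\langle g,w-w'\rangle=E=\langle M_K,H^{-1}M_K\Sigma_K\rangle\ge\lambda_{\min}(\Sigma_0)\,|M_K|^2/\|H\|.$$
The first claim follows from (1), since $\|H\|$ is at most a constant times $N$. The second follows from
$$|P_K-P_*|\le\operatorname{tr}(P_K-P_*)\le2e/\lambda_{\min}(\Sigma_0).$$
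Together they give $\langle g,w-w_*\rangle\ge e\,(c_1/N-c_2|g|)$. Since $c_2|g|\le c_1/N+c_2^2N|g|^2/(4c_1)$, the third claim holds with $c_3=c_2^2/(4c_1)$. ■

### 3.2 Keeping the Greedy Policy Defined

If $m=1$, let $\mathcal A$ be the affine set of weights at which $H=0$ and $B^TPA=0$. If $m\geq2$, let $\mathcal A$ be empty. Distance to the empty set is infinite.

**Lemma 4** *Suppose that $m=1$ or $\operatorname{range}B\subseteq\operatorname{range}A$. For finite $\bar N,\bar e$ and $d>0$, the set*
$$\mathcal K=\{w\text{ admissible}:\ N\le\bar N,\ e\le\bar e,\ \operatorname{dist}(w,\mathcal A)\ge d\}$$
*is compact. Also, a VGLΩ(1) update never reduces $\operatorname{dist}(w,\mathcal A)$.*

**Proof:** The set is bounded, so consider a sequence in it that converges to some $w$. The bound on $e$ bounds $P_K$, and $P_K\succeq K^TDK$ then bounds $K$. Pass to a subsequence on which $K$ and $P_K$ converge. The limits satisfy the equation defining $P_K$. Since $C\succ0$, the limiting $A_K$ is stable.

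In the limit we also have $H\succeq0$ and $HK=B^TPA$. Suppose that $Hv=0$ with $v\ne0$. Then $v^TB^TPA=0$. If $m=1$, this puts $w$ in $\mathcal A$, which is excluded. If $\operatorname{range}B\subseteq\operatorname{range}A$, it gives $v^TB^TPB=0$, so $v^TD=v^TH=0$, which is impossible. Hence $H\succ0$, and $w\in\mathcal K$ by continuity.

For the last claim, suppose $\mathcal A$ is non-empty. Then $K$ is a ratio of affine functions that vanish on $\mathcal A$. So $K$ is unchanged by translation along $\mathcal A$ and by dilation about any point of $\mathcal A$. The gradient is therefore orthogonal both to $\mathcal A$ and to the perpendicular from $w$ to $\mathcal A$. An update adds $\alpha^2|g|^2$ to the squared distance. ■

The last step is the scale-invariance argument familiar from weight normalisation [11].

### 3.3 Convergence to Optimal Control

**Theorem 1** *Let the critic be exact, and suppose that $m=1$ or $\operatorname{range}B\subseteq\operatorname{range}A$. For every admissible $w_0$ there are $\bar\alpha,\kappa>0$ such that each constant learning rate $0<\alpha\le\bar\alpha$ gives a bounded, infinite monotone run with*
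$$e_j\le\frac{\kappa}{\alpha j}\qquad(j\ge1).$$

**Proof:** Put $c=2c_3e_0+1$. Define $\mathcal K$ by $\bar N=N_0+ce_0$, $\bar e=e_0$ and $d=\min(1,\operatorname{dist}(w_0,\mathcal A))$. By Lemma 4, $J$ has bounded first and second derivatives on a compact admissible neighbourhood of $\mathcal K$. So there is $\bar\alpha\le1$ such that any step from $w_j\in\mathcal K$ with $\alpha\le\bar\alpha$ is admissible and satisfies
$$\alpha|g_j|^2\le2(e_j-e_{j+1}). \tag{4}$$

Lemma 3 gives $N_{j+1}^2-N_j^2\le2\alpha c_3e_jN_j|g_j|^2+\alpha^2|g_j|^2$. Hence
$$N_{j+1}-N_j\le\frac{N_{j+1}^2-N_j^2}{2N_j}\le\alpha|g_j|^2\big(c_3e_0+\tfrac12\big)\le c\,(e_j-e_{j+1}).$$
Thus neither $N+ce$ nor $e$ increases, and the distance to $\mathcal A$ does not decrease. By induction the whole run stays in $\mathcal K$.

Lemma 3 also gives $c_1e_j/\bar N\le|g_j|(\bar N+c_2e_0)$, so $|g_j|\ge c_4e_j$ for a constant $c_4>0$. By (4), $e_{j+1}\le e_j-\frac12\alpha c_4^2e_j^2$. Until $e$ vanishes, each step therefore raises $1/e$ by at least $\frac12\alpha c_4^2$. Take $\kappa=2/c_4^2$. ■

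In particular, the theorem covers every system with invertible $A$.

## 4 FAILURE ON THE REMAINING SYSTEMS

In this section the critic is the full critic. Put
$$U=\operatorname{range}B,\qquad V=\operatorname{range}A_*,\qquad \mathcal Z=\{Z=Z^T:\ B^TZA_*=0\}.$$
By Lemma 1, an admissible critic has an optimal greedy policy exactly when it lies in the affine space $P_*+\mathcal Z$. We will find critics near this space from which learning moves almost perpendicularly towards it, but for which the foot of the perpendicular has no greedy policy.

### 4.1 Skew Directions

Call a non-zero $v\in\mathbb R^m$ a *skew direction* if, with $b=Bv$,

(i) $v^TH_*u=0$ whenever $Bu\in V$, and

(ii) $\Pi_U\Pi_Vb$ is not a scalar multiple of $b$.

**Lemma 5** *Suppose that $m\ge2$, $A\ne0$ and $\operatorname{range}B\not\subseteq\operatorname{range}A$. For each $D$, a skew direction exists for all $C$ in an open dense subset of the positive definite matrices.*

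**Proof:** Let $V_0=\operatorname{range}A$ and $S=\{u:Bu\in V_0\}$. Since $S\ne\mathbb R^m$, we can fix $v\ne0$ orthogonal to $DS$. For symmetric $P$ with $H$ invertible, put
$$V(P)=(I-BH^{-1}B^TP)\,V_0 ,$$
so that $V=V(P_*)$. The matrix in brackets has inverse $I+BD^{-1}B^TP$, which maps $Bu$ to $BD^{-1}Hu$. Thus $Bu\in V(P)$ if and only if $Hu\in DS$, and in that case $v^THu=0$. This proves (i).

Condition (ii) for $V(P)$ says that some $2\times2$ minor of $(b,\ \Pi_U\Pi_{V(P)}b)$ is non-zero. These minors are rational in $P$. If (ii) holds for one $P$, it therefore holds on an open dense set. We find such a $P$ in two cases.

*Case $S\ne0$.* Take $u_0\in S\setminus\{0\}$. Since $B$ is injective, $H$ can be any positive definite matrix. Since $B^Tb$ and $Du_0$ are non-zero, we can choose it so that $y=BH^{-1}Du_0$ has $b^Ty\ne0$. Note that $y\in U\cap V(P)$. If $\Pi_U\Pi_{V(P)}b=\nu b$, the inner product with $y$ gives $\nu=1$, and so $b\in V(P)$. The first paragraph then gives $v^THv=0$, a contradiction.

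*Case $S=0$.* Now $V_0$ is the graph of a linear map from a non-zero subspace $W\subseteq U^\perp$ into $U$. Any $m\times n$ matrix $T$ with $TB=0$ equals $B^TP$ for $P=2\operatorname{sym}(B(B^TB)^{-1}T)$, and then $H=D$. By choosing $T$ we can therefore make $V(P)$ the graph of any linear map $W\to U$. Choose $y\mapsto(y_0^Ty)\,\omega$, with $y_0\in W$ a unit vector and $\omega\in U$. Then
$$\Pi_U\Pi_{V(P)}b=\frac{\omega^Tb}{1+|\omega|^2}\,\omega .$$
As $m\ge2$, we can take $\omega$ neither parallel nor orthogonal to $b$.

Finally, $C\mapsto P_*$ is continuous, with continuous inverse
$$C(P)=P-A^TPA+A^TPBH^{-1}B^TPA.$$
Its image is the open set where $P\succ0$ and $C(P)\succ0$. So an open dense set of $P$ gives an open dense set of $C$. ■

From now on $v$ is a skew direction, scaled so that $v^TH_*v=1$.

**Lemma 6** *There are symmetric matrices $Z\in\mathcal Z$ and $X\in\mathcal Z^\perp$ such that*
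$$B^TZB=H_*vv^TH_*,\qquad b^TXA_*=0,\qquad b^TXb=1 .$$

**Proof:** By (i), the linear functional $Bu+y\mapsto v^TH_*u$, for $y\in V$, is well defined on $U+V$. Represent it by a vector $z$. Then $z\perp V$ and $B^Tz=H_*v$, so we can take $Z=zz^T$.

Put $b_V=\Pi_Vb$. By (ii) there is $\omega\in U$ with $\omega^Tb=0$ and $\omega^Tb_V\ne0$. For $y\in V$, let
$$X=\omega b_V^T+b_V\omega^T+by^T+yb^T .$$
Each term pairs a vector of $U$ with a vector of $V$, so $X\perp\mathcal Z$. Also
$$\Pi_VXb=|b_V|^2\,\Pi_V\omega+(b_Vb_V^T+|b|^2I)\,y .$$
The operator acting on $y$ is positive definite on $V$, so we can choose $y$ to make this vanish. Then $b^TXA_*=0$. The inner product with $b_V$ gives
$$(|b_V|^2+|b|^2)\,y^Tb_V=-|b_V|^2\,\omega^Tb_V\ne0.$$
Hence $b^TXb=2|b|^2\,y^Tb_V\neq0$, and we can rescale $X$. ■

### 4.2 The Weight Update Near a Singular Critic

Put $P^\circ=P_*-Z$. The matrix $H(P^\circ)=H_*-H_*vv^TH_*$ is positive semi-definite, with kernel spanned by $v$. So $\Omega_t$ is unbounded near $P^\circ$, and we need estimates that are uniform despite this. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on the problem and on $v,X,Z$.

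**Lemma 7** *There is $\rho>0$ such that every admissible $P$ with $|P-P^\circ|\le\rho$ and $e\le\rho$ satisfies*

(a) $|\Pi_{\mathcal Z^\perp}(P-P_*)|\lesssim\sqrt e$,

(b) $\sqrt e\lesssim|\nabla J|$,

(c) $|\Pi_{\mathcal Z}\nabla J|\lesssim\sqrt e\,|\nabla J|$.

**Proof:** By (1), $|\delta|^2\lesssim e$, so $K$ is close to $K_*$. The same formula shows that $J$, as a smooth function of $K$, has a positive definite Hessian at $K_*$. Thus for small $\rho$,
$$e\asymp|\delta|^2,\qquad |M_K\Sigma_K|\lesssim|\delta|,\qquad |\delta|^2\lesssim\langle\delta,M_K\Sigma_K\rangle . \tag{5}$$

Let $Y_0=\Pi_{\mathcal Z^\perp}(P-P_*)$. Lemma 1 gives $B^TY_0A_*=H\delta$. The map $Y\mapsto B^TYA_*$ is injective on $\mathcal Z^\perp$, so $|Y_0|\lesssim|\delta|$. This is (a).

By Lemma 1, $A_K$ has the same kernel as the nearby matrix $A_*$. Its pseudo-inverse $A_K^+$ is therefore bounded, and $\delta=\delta'A_K$ with $\delta'=\delta A_K^+=O(|\delta|)$. Put $h=H^{-1}M_K\Sigma_K$ and $\eta=hA_K^T$. Lemma 2 says that $\nabla J=\operatorname{sym}(B\eta)$. Substituting $A_K=A_*-B\delta'A_K$ in that lemma also gives
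$$\langle\nabla J,Y\rangle=\langle B^TYA_*,h\rangle-\langle B^TYB\delta',\eta\rangle . \tag{6}$$

All but one of the eigenvalues of $H$ are bounded away from zero. Let $\hat v$ be a unit eigenvector for the remaining one. By (5), $\eta=\hat v\,\zeta^T+O(|\delta|)$ for some vector $\zeta$. Any two vectors satisfy $|\operatorname{sym}(xy^T)|\ge|x||y|/\sqrt2$, and $B$ is injective. Therefore
$$|\eta|\lesssim|\nabla J|+|\delta| . \tag{7}$$

Take $Y=Y_0$ in (6). The first term on the right becomes $\langle\delta,M_K\Sigma_K\rangle$, so (5) and (7) give
$$|\delta|^2\lesssim|\delta||\nabla J|+|\delta|^2(|\nabla J|+|\delta|).$$
For small $\rho$ the cubic term can be absorbed on the left, which proves (b). Now (7) reads $|\eta|\lesssim|\nabla J|$. For $Y\in\mathcal Z$ the first term on the right of (6) vanishes, and (c) follows. ■

### 4.3 The Lower Bound

**Theorem 2** *Let the critic be the full critic, and suppose that a skew direction exists. For each $\beta$ there are $e_{\min}>0$ and a non-empty open set of admissible critics such that every monotone run starting in that set has $e_j\ge e_{\min}$ for all $j$.*

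**Proof:** Define the affine function
$$\Lambda(P)=1+b^T\,\Pi_{\mathcal Z}(P-P_*)\,b .$$
It is the value of $v^THv$ at the point of $P_*+\mathcal Z$ nearest to $P$.

*The starting set.* For small $\tau>0$, let $P^\tau=P^\circ+\tau(X-Z/2)$. Lemma 6 gives
$$v^TH(P^\tau)v=\tau/2,\qquad\Lambda(P^\tau)=-\tau/2 .$$
In an orthonormal basis that begins with $v/|v|$,
$$H(P^\tau)=\begin{pmatrix}\tau/(2|v|^2)&O(\tau)\\O(\tau)&H_1+O(\tau)\end{pmatrix},\qquad H_1\succ0 .$$
The Schur complement of the lower block is $\tau/(2|v|^2)+O(\tau^2)$. So $H(P^\tau)\succ0$. By block inversion, $H(P^\tau)^{-1}$ is bounded on $v^\perp$, uniformly in $\tau$.

Lemma 1 gives $H\delta=\tau B^TXA_*$, and the columns of this matrix lie in $v^\perp$ by Lemma 6. Hence $\delta=O(\tau)$. So $P^\tau$ is admissible, with $e=O(\tau^2)$. For a large enough constant $c$, independent of $\tau$, it lies in the open set
$$\mathcal O_\tau=\{P\text{ admissible}:\ |P-P^\circ|<c\tau,\ \ \sqrt e<c\tau,\ \ \Lambda(P)<-\tau/3\}.$$

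*The length of a run.* Consider a monotone run from $\mathcal O_\tau$. We use the standard length estimate for descent methods [1]. Whenever Lemma 7 applies at $P_j$, part (b) and (3) give
$$\beta\sqrt{e_j}\,|P_{j+1}-P_j|\lesssim e_j-e_{j+1}\le2\sqrt{e_j}\,\big(\sqrt{e_j}-\sqrt{e_{j+1}}\big).$$
Hence $|P_{j+1}-P_j|\lesssim(\sqrt{e_j}-\sqrt{e_{j+1}})/\beta$. This also holds if $e_j=0$, since then the update is zero. The bounds telescope. For small $\tau$, induction shows that Lemma 7 applies at every iterate, and that
$$\sum_j|P_{j+1}-P_j|\lesssim\tau/\beta .$$

*The obstruction.* By part (c), each step changes $\Lambda$ by $O(\tau)\,|P_{j+1}-P_j|$. The total change is $O(\tau^2/\beta)$. Fix $\tau$ small enough that $\Lambda(P_j)\le-\tau/4$ throughout. Every iterate has $v^TH(P_j)v>0$, so part (a) gives
$$\tau/4\le v^TH(P_j)v-\Lambda(P_j)=b^T\,\Pi_{\mathcal Z^\perp}(P_j-P_*)\,b\lesssim\sqrt{e_j}.$$
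This proves the theorem. ■

If $A=0$, every admissible critic already has the optimal gain $K=0$. Theorems 1 and 2, with Lemma 5, therefore give a complete classification.

**Corollary 1** *For the full critic, the following are equivalent.*

1. *For all positive definite $C,D,\Sigma_0$, every admissible critic starts some monotone run with $J\to J_*$.*
2. *Either $m=1$, or $A=0$, or $\operatorname{range}B\subseteq\operatorname{range}A$.*

### 4.4 Notes on the Lower Bound

The failing class includes familiar systems. Take a non-zero plant with at least two inputs, all delayed by one step. Storing the pending action as $p$ gives $f((s,p),a)=(A_0s+B_0p,\ a)$. Here the ranges of $A$ and $B$ meet only at zero. Gradient descent on the gain $K$ solves these same problems [8], so the failure comes from learning through the critic.

Lowering the learning rate does not help. Along the runs above, $|\nabla J|$ is bounded below by Lemma 7(b). With a constant rate, (3) would remove a fixed amount from $e$ at every step. So every constant rate eventually violates (3) or leaves the admissible set.

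The gap $e_{\min}$ comes from a local construction, but it need not be small compared with the optimal cost.

**Corollary 2** *For each $\beta$ and each $L>0$, there is a problem with three states and two inputs, and an admissible, strictly concave starting value of the full critic, from which every monotone run has $J\ge LJ_*$ throughout.*

**Proof:** Write $x=(p,s)\in\mathbb R^2\times\mathbb R$ and $k_*=(1,1)^T$. For $\varepsilon>0$, take
$$f(x,a)=(a,\ s/2),\qquad r=-\tfrac12\big(|p+(1+\varepsilon)k_*s|^2+\varepsilon s^2+\varepsilon|a|^2\big).$$
Let $\mathbb E s_0^2=3$ and $p_0=-(1+\varepsilon)k_*s_0+\sqrt\varepsilon\,\xi$, with $\xi$ an independent standard Gaussian vector.

In block notation $H=\varepsilon I+P_{pp}$, and the greedy action is $-ks/2$ with $k=H^{-1}P_{ps}$. The closed loop is always stable. Summing the rewards gives
$$J=(4+\varepsilon)\varepsilon+\tfrac12(1+\varepsilon)|k-k_*|^2 .$$
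Here $V$ is spanned by $(-1,-1,1)^T$, so $U\cap V=0$ and $(1,0)^T$ is a skew direction. Apply Theorem 2 with $\varepsilon=1$, and fix a starting point.

In the coordinates $(H,P_{ps},P_{ss})$, changing $\varepsilon$ only multiplies $e$ by a constant. This can be absorbed in the learning rates without affecting (3). Hence $|k-k_*|$ has a positive lower bound along all monotone runs from this point, independent of $\varepsilon$. Meanwhile $J_*=(4+\varepsilon)\varepsilon\to0$ as $\varepsilon\to0$.

For small $\varepsilon$ the starting block $P_{pp}=H-\varepsilon I$ is positive definite. The entry $P_{ss}$ has no effect on learning, so we can enlarge it until $P\succ0$. ■

## 5 DIVERGENCE UNDER ADDITIVE NOISE

A greedy action is chosen before the noise is drawn. With a quadratic critic, it depends on the critic gradient at the *predicted* next state. The update (2) uses the *visited* next state. We show that this difference can destroy convergence even when the critic is exact.

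### 5.1 Problem Definition

The state is $x=(p,q)$, together with a time index. A trajectory starts at $x_0=(1,0)$ and terminates at $t=3$. Each reward is $r_t=-a_t^2/2$, and
$$x_1=(p_0+a_0,\ q_0)+\sigma\xi_1,\qquad x_2=(a_1,\ p_1+q_1)+\sigma\xi_2 ,$$
where $\xi_1,\xi_2$ are independent standard Gaussian vectors. The optimal cost is zero.

The critic is zero at $t=0$ and $t=3$. At the other two times it is
$$\widetilde V_1=-\tfrac12\big(zp^2+y(2pq+q^2)\big),\qquad\widetilde V_2=-upq,\qquad (z,y,u)=(w_1,\ 5w_2,\ w_2+w_3).$$
Sharing weights between time steps is a device taken from [6].

The critic is admissible when $z>-1$. Put $\mu=1/(1+z)$. The greedy actions are $a_0=-z\mu$, $a_1=-u(p_1+q_1)$ and $a_2=0$. They are the same whether or not the greedy maximisation averages over the noise. Hence
$$J=\tfrac12\big(z^2\mu^2+u^2(\mu^2+2\sigma^2)\big). \tag{8}$$
The true value of this policy is $-\frac12u^2(p+q)^2$ at $t=1$ and zero at $t=2$. The coefficients $(u^2,u^2,0)$ represent both, so the critic is exact at every time at which it is used.

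The weighting matrices of [7] are $\Omega_1=\operatorname{diag}(\mu,0)$ and $\Omega_2=\operatorname{diag}(1,0)$. On one trajectory, (2) gives $\Delta w=\alpha\,(X_z,\ 5X_y+X_u,\ X_u)$, where
$$X_z=\mu p_1d,\qquad X_y=\mu q_1d,\qquad X_u=-uq_2^2,\qquad d=(u^2-z)p_1+(u^2-y)q_1 . \tag{9}$$
Their expectations are
$$F_z=\mu(\mu^2+\sigma^2)(u^2-z),\qquad F_y=\mu\sigma^2(u^2-y),\qquad F_u=-(\mu^2+3\sigma^2)u .$$
The *mean flow* of VGLΩ(1) is therefore
$$\dot z=F_z,\qquad\dot y=25F_y+5F_u,\qquad\dot u=5F_y+2F_u . \tag{10}$$

### 5.2 The Divergence Proof

**Theorem 3** *For the problem and critic of section 5.1:*

(a) *For every $\sigma\ge0$, the BPTT flow $\dot w=-\nabla J$ has $J\to0$ from every admissible start. When $\sigma=0$ it equals the mean flow (10).*

(b) *For every $\sigma>0$, there is an open set of starts from which $|w|$ and $J$ grow exponentially under (10). This set includes critics whose greedy policy is optimal.*

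(c) *Fix $\sigma>0$, a start in that set, and $\varepsilon>0$. Run VGLΩ(1) on one fresh trajectory per update, with deterministic positive rates satisfying $\sum\alpha_j=\infty$. If $\sum\alpha_j^2$ is small enough, then with probability at least $1-\varepsilon$ all iterates are admissible and $J\to\infty$.*

**Proof:** (a) By (8), the BPTT flow has $\dot u=-2(\mu^2+2\sigma^2)u$ and $\dot z=\mu^3(u^2-z)$. So $|u|$ does not increase, and $z$ stays between $\min(z_0,0)$ and $\max(z_0,u_0^2)$. Thus $\mu$ is bounded above and away from zero. It follows that $u\to0$, and then that $z\to0$. When $\sigma=0$, $(F_z,F_y,F_u)$ is minus the derivative of (8) with respect to $(z,y,u)$.

(b) Put $\theta=\mu u$, $\phi=\mu y$ and $\psi=(\mu^2+\sigma^2)(\theta^2-\mu+\mu^2)$. Then (10) becomes the polynomial system
$$\begin{aligned}
\dot\theta&=5\sigma^2(\theta^2-\phi\mu)-2(\mu^2+3\sigma^2)\theta-\theta\psi,\\
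\dot\phi&=25\sigma^2(\theta^2-\phi\mu)-5(\mu^2+3\sigma^2)\theta-\phi\psi,\\
\dot\mu&=-\mu\psi .
\end{aligned}$$
The plane $\mu=0$ represents infinite weights. On it,
$$\dot\theta=-\sigma^2\theta(\theta-2)(\theta-3),\qquad\dot\phi=\sigma^2(25\theta^2-15\theta-\theta^2\phi). \tag{11}$$
The point $(\theta,\phi,\mu)=(3,20,0)$ is an equilibrium. Its Jacobian is triangular in the order $\mu,\theta,\phi$, with eigenvalues $-9\sigma^2,-3\sigma^2,-9\sigma^2$. So it is a sink.

Our open set is the part of its basin where $\mu>0$. From there $\psi\to9\sigma^2$ and $\theta\to3$, so $1+z$, $u$ and $J\ge\sigma^2u^2$ all grow exponentially. It remains to find an optimal policy in this basin.

Consider the region $\mathcal R=\{\theta\ge\frac52,\ \phi\le30,\ 0<\mu\le\bar\mu\}$, with $\bar\mu<\min(1,\sigma)$ small. In it $\psi\ge\sigma^2(\theta^2-1)$, and:

- on the face $\theta=\frac52$, we have $\dot\theta\ge\frac58\sigma^2-O(\bar\mu)>0$;
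- on the face $\phi=30$, we have $\dot\phi\le\sigma^2(30-5\theta^2)<0$;
- everywhere, $\dot\mu\le-5\sigma^2\mu$.

So $\mathcal R$ is forward invariant. Within it $\dot\phi>0$ when $\phi\le0$, so $\phi$ stays bounded. The cubic term in $\dot\theta$ then bounds $\theta$. The limit set of an orbit is thus a compact invariant subset of $\{\mu=0,\ \theta\ge\frac52\}$. By (11), the only such set is the sink. Hence $\mathcal R$ lies in the basin.

Now start at $(z,y,u)=(0,-Y,0)$, where every greedy action is zero. Let $\bar z=1/\bar\mu-1$ and take $Y$ large. In the box
$$0\le z\le\bar z,\qquad -Y\le y\le-Y/2,\qquad 0\le u\le\sqrt Y,$$
we have $F_y\asymp Y$ and $F_u=O(\sqrt Y)$, with constants independent of $Y$. So $\dot u\asymp Y$ and $\dot y\asymp Y$, which gives $y=-Y+O(u)$.

Also, $dz/du$ equals $(u^2-z)/Y$ times a factor between two positive constants. Hence $z$ stays non-negative, and for some $c,c'>0$,
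$$(cu^3-c'u)/Y\le z\le c'u^3/Y .$$
The orbit therefore leaves the box through $z=\bar z$, with $u\asymp Y^{1/3}$ and $y<0$. For large $Y$ this point is in $\mathcal R$.

(c) We use the converse Lyapunov theorem [9, Theorem 4.17]. On the basin of an asymptotically stable equilibrium of a smooth system, there is a smooth function $L\geq0$ with compact sublevel sets that vanishes only at the equilibrium and has $\dot L<0$ elsewhere. Apply this in the coordinates $(\theta,\phi,\mu)$.

Let $L_0$ be the starting value, and fix $\ell>2L_0/\varepsilon$. Let $\Psi$ be a smooth non-decreasing function of $L$ that equals $L$ for $L\le\ell$ and is constant for $L\ge\ell+1$. Give $\Psi$ that constant value outside the basin and at inadmissible weights.

Write $S=\mu\,(\Delta z,\Delta y,\Delta u)$ for a rescaled update. On $\{L\le\ell\}$, equation (9) gives $|S|=O(\alpha(1+|\xi_1|^2+|\xi_2|^2))$. The new coordinates are
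$$(\theta+S_u,\ \phi+S_y,\ \mu)/(1+S_z).$$
For $|S|\le\frac12$, the change in $\Psi$ is a linear term in $S$ plus $O(|S|^2)$. The same estimate holds for $|S|>\frac12$, because $\Psi$ is bounded and the linear term is $O(|S|)$. The linear term has mean $\alpha\dot L$. So, for a constant $c$ and while $L_j\le\ell$,
$$\mathbb E[\Psi_{j+1}\mid w_0,\dots,w_j]\le\Psi_j-\alpha_j|\dot L_j|+c\alpha_j^2 .$$
Consequently
$$\Psi_j+\sum_{i<j}\alpha_i|\dot L_i|+c\sum_{i\ge j}\alpha_i^2,$$
stopped when the iterate first becomes inadmissible or leaves $\{L\le\ell\}$, is a non-negative supermartingale. By the maximal inequality, the probability of stopping is at most $(L_0+c\sum\alpha_j^2)/\ell$. This is below $\varepsilon$ when $\sum\alpha_j^2$ is small.

If the process never stops, then almost surely $L_j$ converges and $\sum\alpha_j|\dot L_j|<\infty$. Since $\sum\alpha_j=\infty$, and $|\dot L|$ is bounded below on compact subsets of the basin that avoid the sink, $L_j\to0$. So $\mu\to0$ and $\theta\to3$, which gives $J\to\infty$. ■

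### 5.3 Observations on the Source of Divergence

Each product in (9) contains the same noise twice, once in $\partial\widetilde G/\partial w$ and once in $G'-\widetilde G$. This is similar to the double-sampling bias of residual algorithms [3].

Here it can be removed by evaluating $\partial\widetilde G/\partial w$ at the predicted state. In (9), this replaces the leading factors $p_1$ and $q_1$ by $\mu$ and $0$, and one factor $q_2$ by $p_1+q_1$. The three expectations become $\mu^3(u^2-z)$, $0$ and $-(\mu^2+2\sigma^2)u$. These are exactly the BPTT terms, so Theorem 3(a) applies to the corrected mean flow.

## 6 CONCLUSIONS

For the noise-free linear-quadratic problems of section 2, the conditional convergence result of [7] can be strengthened to global optimality when the critic is exact and either there is one input or $\operatorname{range}B\subseteq\operatorname{range}A$. The critic error $E$ is what controls the size of the weights in this proof.

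For the full critic and monotone runs, no other system with $A\ne0$ admits this guarantee. Nor does exactness of the critic ensure convergence under additive noise, however small the noise is.

Our lower bound does not cover non-monotone steps, projected updates, or the factorised critic of [2]. Our noise example uses a restricted, though exact, critic. Whether noise can make the full critic diverge remains open.
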